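\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Optimal sampling and the maximal gain in information for diffusion processes with nonsynchronous observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract.}
We study how large the Fisher information of a nonsynchronously observed diffusion process can be when the numbers of observations are fixed and the observation times are free.
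In dimension two, we show that the constants through which the sampling scheme enters the asymptotic information can be any Hausdorff moment sequence, and we find the optimal schemes.
At equal frequencies, synchronous sampling is always optimal for the correlation $\rho$, and it is optimal for the covariance if and only if $\rho^2\leq 1/3$.
We then compare nonsynchronous data with independent Gaussian vectors having missing coordinates.
In dimension two, some sample of the latter kind with the same size is always at least as informative. This fails in dimension three.
In dimension $d$, the factor by which the sample may have to be enlarged is of exact order $\log d$, even for a scalar parameter.
For prescribed numbers of observations, it equals, up to universal constant factors, one plus the Shannon entropy of their proportions.

\medskip
\noindent
{\bf Keywords.}
diffusion processes; Fisher information; incomplete samples; nonsynchronous observations; optimal design

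\section{Introduction}

Let $W$ be a $d$-dimensional standard Wiener process on a probability space $(\Omega,\mathcal{F},P)$, and consider the process $X=(X^1,\dots,X^d)$ given by
\begin{equation}\label{sde}
dX_t=\mu_t(\theta)\,dt+b_t(\sigma)\,dW_t,\qquad 0\leq t\leq T,
\end{equation}
with nonrandom coefficients and $X_0=0$. The component $X^l$ is observed at its own times $0=S_0^l<\dots<S_{M_l}^l=T$.
We ask how large the Fisher information for $\sigma$ can be made by choosing these times when $M_1,\dots,M_d$ are given.

Nonsynchronous data arise in finance because different assets trade at different times, and the literature takes these times as given.
Hayashi and Yoshida~\cite{HY} constructed a consistent estimator of the covariation.
For parametric models on a fixed interval, Ogihara and Yoshida~\cite{OY} developed quasi-likelihood estimation and Ogihara~\cite{O15} proved its efficiency.
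Ogihara~\cite{O22} obtained local asymptotic normality and efficient estimators for (\ref{sde}) when $d=2$ and $T\to\infty$, and Ogihara and Uehara~\cite{OU} extended the quasi-likelihood method to L\'evy processes.
In this theory the information is expressed through the limits $a_p$ of the normalized traces of $(GG^\top)^p$, where $G$ records the overlaps of the observation intervals.
These works give conditions under which the limits exist. They do not determine which limits are possible or which are best.

A few results indicate that the choice matters.
Under microstructure noise, Bibinger et al.~\cite{BHMR} found that a correlated component improves the estimation of a volatility, although nonsynchronicity itself has no first-order effect there.
For spatial Gaussian processes, Chen, Fan, and Wang~\cite{CFW} relate the information on cross-dependence to the geometry of the sampling sites.
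Nonsynchronicity is also commonly treated as a missing data problem (Corsi, Peluso, and Audrino~\cite{CPA}, Shephard and Xiu~\cite{SX}).
The classical problem of that kind concerns \emph{incomplete samples}, that is, independent Gaussian vectors of which only some coordinates are recorded.
Their information goes back to Wilks~\cite{Wilks}, and their optimal design to Hocking and Smith~\cite{HS}.
In our model they are produced by observing subsets of the components synchronously.
As far as we know, it has not been asked whether other schemes can do better.

We answer this question by studying the factor $\kappa$ by which an incomplete sample must be larger than the nonsynchronous data in order to be at least as informative.
For $d=2$, we characterize all sequences $(a_p)$, prove that $\kappa=1$, and obtain the smallest asymptotic variances over all schemes in closed form.
For $d\geq3$, nonsynchronous schemes can do better than every incomplete sample of the same size, and
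\begin{equation}\label{logd}
\frac{\lfloor\log_2d\rfloor+3}{4}\leq\sup\kappa\leq\log_2d+2 .
\end{equation}
The upper bound comes from an exact simulation of the data that does not use the parameter.
The lower bound holds in a one-parameter model, against incomplete samples designed with knowledge of the true value.
For given $M_1,\dots,M_d\geq2$, the entropy of their proportions takes the place of $\log_2d$.

The upper bound uses L\'evy's construction of Brownian motion with an unbalanced Haar basis~\cite{GS}.
The reduction for $d=2$ is a moment-matching argument of a type familiar in optimal design~\cite{Yang}, and the example for $d=3$ uses the Boole--Bell inequality for three events~\cite{DL}.
We assume throughout that the observations are free of noise, and for $d\geq3$ that the coefficients are constant.
We do not determine the best constant in front of $\log_2d$.

The paper has two further sections.
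Section~\ref{main} gives the settings, the results for $d=2$ (Sections~\ref{range-sec} and~\ref{opt-sec}), and the results for general $d$ (Section~\ref{high-sec}).
Section~\ref{proofs} proves them. The upper and lower bounds for $\kappa$ are proved in Sections~\ref{upper-sec} and~\ref{lower-sec}.

\section{Main results}\label{main}

\subsection{Settings}

We write $\E_k$ for the unit matrix of size $k$, $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $\delta_x$ for the Dirac measure at $x$.
Inequalities between quadratic forms are meant pointwise.

A \emph{scheme} is a family $\Pi=(\Pi^l)_{l=1}^d$ of sets $\Pi^l=\{0=S_0^l<\dots<S_{M_l}^l=T\}$.
Let $I_i^l=(S_{i-1}^l,S_i^l]$, $M=\sum_lM_l$, and
\[
G^{lk}=\bigg(\frac{|I_i^l\cap I_j^k|}{|I_i^l|^{1/2}|I_j^k|^{1/2}}\bigg)_{i,j},\qquad G=G^{12}.
\]
We have $\|G^{lk}\|\leq1$, because $G^{lk}$ is the matrix of inner products between two orthonormal systems in $L^2[0,T]$.

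Unless stated otherwise, $\mu_t=0$ and $b_tb_t^\top=\Sigma$ is a constant positive definite matrix.
For a symmetric $d\times d$ matrix $A$, let
\[
S_\Pi(A)=\big(A_{lk}|I_i^l\cap I_j^k|\big)_{(l,i),(k,j)}.
\]
The vector $\Delta X$ of observed increments has law $N(0,S_\Pi(\Sigma))$. Its Fisher information for $\Sigma$ in the direction $A$ is
\[
\I_\Pi(\Sigma)[A]=\tfrac12\tr\big((S_\Pi(\Sigma)^{-1}S_\Pi(A))^2\big).
\]
The information in a smooth submodel is obtained by restricting this quadratic form.

For a nonempty set $U\subset\{1,\dots,d\}$, let $A_U=(A_{lk})_{l,k\in U}$. One observation from $N(0,\Sigma_U)$ has information $\I_U(\Sigma)[A]=\frac12\tr((\Sigma_U^{-1}A_U)^2)$.
An \emph{incomplete design} is a family $w=(w_U)_U$ of nonnegative numbers. Its information and size are
\[
\I_w(\Sigma)=\sum_Uw_U\I_U(\Sigma),\qquad |w|=\sum_U|U|w_U .
\]
For integer weights, the associated \emph{incomplete sample} consists of $w_U$ observations from $N(0,\Sigma_U)$ for each $U$, all independent.

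\begin{definition}
The \emph{gain} of $\Pi$ at $\Sigma$ is
\[
\kappa(\Pi,\Sigma)=\min\big\{|w|/M\;;\;\I_w(\Sigma)\geq\I_\Pi(\Sigma)\big\}.
\]
\end{definition}

The minimum exists because $\I_{\{1,\dots,d\}}(\Sigma)$ is positive definite and the constraint is closed.
Since $\I_\Pi(\Sigma)[\Sigma]=M/2$ and $\I_w(\Sigma)[\Sigma]=|w|/2$, we always have $\kappa\geq1$.

\begin{remark}\label{realize}
Incomplete samples correspond to piecewise synchronous schemes.
Divide $[0,T]$ into one period for each $U$. Observe all components at the ends of the periods, and observe those in $U$ at $w_U$ further equidistant times inside its period.
An orthogonal transformation within each period turns the data into the incomplete sample and fewer than $2^d$ additional complete observations.
\end{remark}

\begin{remark}\label{repeat}
Rescaling time does not change $\I_\Pi$, and concatenating $k$ copies of $\Pi$ multiplies both $\I_\Pi$ and $M$ by $k$.
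Hence every gain found below persists, with $\Sigma$ fixed, as the observation frequency tends to infinity.
\end{remark}

\subsection{Attainable information in dimension two}\label{range-sec}

Let $d=2$, $h_n\to0$, and $T_n=nh_n\to\infty$. Let $\Pi_n$ be a possibly random scheme on $[0,T_n]$ that is independent of $X$.
For a sequence $0=s_0<s_1<\cdots$, let $q_n=\max\{k;s_k\leq T_n\}$, and let $\E_{(k)}^l$ be the diagonal matrix whose $i$-th diagonal entry is the indicator of $S_i^l\in(s_{k-1},s_k]$.
The following conditions are (A2) and (A4) of~\cite{O22}.

\begin{description}
\item[Assumption (S1).] $r_n=\max_{i,l}|I_i^l|\to0$ in probability.
\item[Assumption (S2).] There are constants $a_0^1,a_0^2>0$ and $a_p\geq0$ $(p\geq1)$ with the following property. Whenever the spacings $s_k-s_{k-1}$ are at most one and bounded away from zero, $h_n\tr\E^l_{(q_n+1)}$ is tight, and
\[
\max_{1\leq k\leq q_n}\big|h_n\tr\E_{(k)}^l-a_0^l(s_k-s_{k-1})\big|\to0,\qquad
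\max_{1\leq k\leq q_n}\big|h_n\tr(\E_{(k)}^1(GG^\top)^p)-a_p(s_k-s_{k-1})\big|\to0
\]
in probability, for $l\in\{1,2\}$ and $p\geq1$.
\end{description}

\begin{theorem}\label{moment-thm}
Let $a_0^1,a_0^2>0$ and $a=a_0^1\wedge a_0^2$.
There are schemes satisfying (S1) and (S2) with the constants $a_0^1,a_0^2,(a_p)_{p\geq1}$ if and only if
\[
a_p=\int_{[0,1]}x^p\,\nu(dx)\qquad(p\geq1)
\]
for a measure $\nu$ on $[0,1]$ of total mass $a$. The schemes can be chosen nonrandom.
\end{theorem}

The measure $\nu$ is unique, and we call it the \emph{spectral measure} of the schemes.
To express the information, let $\rho=\Sigma_{12}/\sqrt{\Sigma_{11}\Sigma_{22}}$ and
\[
u_l=\frac{A_{ll}}{2\Sigma_{ll}},\qquad r=\frac{A_{12}}{\sqrt{\Sigma_{11}\Sigma_{22}}}-\rho(u_1+u_2),\qquad
\beta_j=\int\Big(\frac{x}{1-\rho^2x}\Big)^j\nu(dx)\quad(j=1,2).
\]
Here $u_l$ and $r$ are the derivatives of $\frac12\log\Sigma_{ll}$ and $\rho$ in the direction $A$.
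We show in Section~\ref{dim2-proofs} that $n^{-1}\I_{\Pi_n}(\Sigma)[A]$ converges in probability to
\begin{equation}\label{gamma}
\gamma_\nu(\Sigma)[A]=2\sum_{l=1}^2a_0^lu_l^2+\beta_1\big\{\rho^2(u_1-u_2)^2-2\rho r(u_1+u_2)+r^2\big\}+2\beta_2\rho^2r^2 .
\end{equation}
The function $\mathcal{A}(\rho)=\sum_{p\geq1}a_p\rho^{2p}$ of~\cite{O22} satisfies $\mathcal{A}=\rho^2\beta_1$ and $\mathcal{A}'=2\rho(\beta_1+\rho^2\beta_2)$.
Thus (\ref{gamma}) is a rewriting of the known formula for the information, as displayed in Section 2 of~\cite{OU}.

For time-dependent coefficients, the information matrix $\Gamma_1$ of~\cite{O22} is the time average of (\ref{gamma}), so Theorem~\ref{moment-thm} describes all its possible values.
Under the regularity and identifiability conditions of that paper, $\Gamma_1^{-1}$ is both the asymptotic variance of the maximum-likelihood-type estimator and the lower bound for regular estimators.
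We use this fact only to interpret our results.

\begin{remark}
The remaining sampling condition (A5) of~\cite{O22} follows from (S1).
Indeed, the vectors $\mathfrak{I}_l=(|I_i^l|^{1/2})_i$ satisfy $G\mathfrak{I}_2=\mathfrak{I}_1$ and $G^\top\mathfrak{I}_1=\mathfrak{I}_2$.
Each functional in (A5) therefore equals $\mathfrak{I}_l^\top\E_{(k)}^l\mathfrak{I}_l$ for $l=1$ or $2$, which is within $r_n$ of $s_k-s_{k-1}$.
All the constants in (A5) are then equal to one, and the asymptotic information for $\theta$ does not depend on the scheme. This is why we consider only the diffusion part.
\end{remark}

\subsection{Optimal sampling schemes in dimension two}\label{opt-sec}

For $0\leq\omega\leq a$, let $\nu_\omega=\omega\delta_1+(a-\omega)\delta_0$.
This measure corresponds to observing $\omega n$ synchronous pairs and spending the other observations on one component at a time, as in Remark~\ref{realize}.

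\begin{theorem}\label{dim2-thm}
Let $d=2$ and fix $\Sigma$, $a_0^1$, and $a_0^2$.
\begin{enumerate}
\item[(i)] The pairs $(\beta_1,\beta_2)$ attainable under (S1) and (S2) are exactly those with
$\beta_1^2/a\leq\beta_2\leq\beta_1/(1-\rho^2)$.
\item[(ii)] For every $\nu$, we have $\gamma_\nu(\Sigma)\leq\gamma_{\nu_\omega}(\Sigma)$ with $\omega=(1-\rho^2)\beta_1$.
\item[(iii)] Every scheme $\Pi$ satisfies $\kappa(\Pi,\Sigma)=1$.
\end{enumerate}
\end{theorem}

Suppose that all three entries of $\Sigma$ are unknown and $a_1>0$.
The \emph{efficient variance} of a smooth function $\phi(\Sigma)$ is $\nabla\phi^\top\gamma_\nu(\Sigma)^{-1}\nabla\phi$.

\begin{corollary}\label{opt-cor}
Let $a_0^1=a_0^2=1$. Over all schemes satisfying (S1), (S2), and $a_1>0$, the minimal efficient variances are as follows.
\begin{enumerate}
\item[(i)] For $\rho$, the minimum is $(1-\rho^2)^2$, and synchronous sampling attains it.
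\item[(ii)] For $\Sigma_{11}$, the minimum is $\Sigma_{11}^2(1+\sqrt{1-\rho^4})$. Synchronous sampling attains it only if $\rho=0$.
\item[(iii)] For $\Sigma_{12}$, the minimum is
\[
\Sigma_{11}\Sigma_{22}\times
\begin{cases}
1+\rho^2&\text{if }\rho^2\leq1/3,\\[1mm]
\rho^2(3-\rho^2)^2/(1+\rho^2)^2&\text{if }\rho^2>1/3 .
\end{cases}
\]
Synchronous sampling attains it if and only if $\rho^2\leq1/3$. Otherwise it is attained by $\nu_\omega$ with $\omega=(1-\rho^4)/\{\rho^2(3-\rho^2)\}$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{evenodd}
A regular scheme can also improve on synchronous sampling.
If two equidistant grids are shifted by half a step, the efficient variance of $\Sigma_{12}$ is $\Sigma_{11}\Sigma_{22}(1+\sqrt{1-\rho^2})$.
This is below the synchronous value exactly when $\rho^2>(\sqrt5-1)/2$.
The Hayashi--Yoshida estimator does not show this improvement: its asymptotic variance for this scheme is $\Sigma_{11}\Sigma_{22}(2+3\rho^2/2)$ (Theorem 4.3 in~\cite{DY}).
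\end{remark}

\subsection{The gain in higher dimensions}\label{high-sec}

Let $d\geq2$, and define the entropy of the observation counts by
\[
\mathcal{H}=\sum_{l=1}^d\frac{M_l}{M}\log_2\frac{M}{M_l}\leq\log_2d .
\]

\begin{theorem}\label{entropy-thm}
\begin{enumerate}
\item[(i)] For every scheme $\Pi$, there are an integer-valued incomplete design $w$ with
\[
\sum_{U\ni l}w_U\leq M_l\Big(2+\log_2\frac{M}{M_l}\Big)\qquad(1\leq l\leq d)
\]
and a linear map that sends the incomplete sample to a vector with the law of $\Delta X$. Neither $w$ nor the map depends on $\Sigma$.
In particular, $\kappa(\Pi,\Sigma)\leq\mathcal{H}+2$.
\item[(ii)] For all integers $M_1,\dots,M_d\geq2$,
\[
\frac{\mathcal{H}+2}{35}\leq\sup_{\Pi,\Sigma}\kappa(\Pi,\Sigma)\leq\mathcal{H}+2,
\]
where $\Pi$ ranges over the schemes with these counts.
\end{enumerate}
\end{theorem}

For a scalar parameter, a best incomplete design observes a single subset $U$, chosen to maximize the information per observation.
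The next theorem shows that nonsynchronous sampling can exceed this maximum by an unbounded factor.

\begin{theorem}\label{scalar-thm}
For every $c<(\lfloor\log_2d\rfloor+3)/4$, there are a scheme $\Pi$ and a one-parameter model $\Sigma+\sigma A$ whose information at $\sigma=0$ satisfies
\[
\frac{\I_\Pi(\Sigma)[A]}{M}>c\,\max_U\frac{\I_U(\Sigma)[A]}{|U|}.
\]
Consequently, (\ref{logd}) holds with the supremum taken over all $\Pi$ and $\Sigma$.
\end{theorem}

The matrices in our construction are badly conditioned. This is necessary for a large gain, but not for a gain above one.

\begin{proposition}\label{three-prop}
\begin{enumerate}
\item[(i)] We always have $\kappa(\Pi,\Sigma)\leq\|\Sigma\|^2\|\Sigma^{-1}\|^2$.
\item[(ii)] Let $d=3$, and let $\Sigma_\epsilon$ have unit diagonal and all other entries equal to $\epsilon$. There is a scheme $\Pi$ with $\kappa(\Pi,\Sigma_\epsilon)>1$ for all sufficiently small $\epsilon>0$.
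\end{enumerate}
\end{proposition}

Finally, an improvement on fully synchronous sampling in one direction always entails a loss in another.

\begin{proposition}\label{trace-prop}
The eigenvalues of $\I_\Pi(\Sigma)$ relative to the synchronous information $(M/d)\I_{\{1,\dots,d\}}(\Sigma)$ have mean at most one, with equality if and only if $\Pi^1=\dots=\Pi^d$.
In particular, if $d$ divides $M$, synchronous sampling maximizes the determinant of the information among schemes with $M$ increments.
\end{proposition}

\section{Proofs}\label{proofs}

\subsection{Preliminary results}

Let $v_1,\dots,v_d\in\R^D$ be linearly independent, where $D\geq d$, and let $V$ be the matrix with these columns.
Let $\mathsf{P}$ be the orthogonal projection of $L^2([0,T];\R^D)$ onto
\[
\mathcal{L}=\operatorname{span}\{v_l1_{(0,t]}\;;\;t\in\Pi^l,\ 1\leq l\leq d\}.
\]
Let $Q_U$ be the orthogonal projection of $\R^D$ onto $\operatorname{span}\{v_l;l\in U\}$, with $Q_\emptyset=0$.
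A $D\times D$ matrix acts on $L^2([0,T];\R^D)$ pointwise.

\begin{lemma}\label{proj-lemma}
Let $\Sigma=V^\top V$ and $A=V^\top HV$, where $H$ is symmetric. Then
\[
2\I_\Pi(\Sigma)[A]=\|\mathsf{P}H\mathsf{P}\|_2^2,\qquad 2\I_U(\Sigma)[A]=\|Q_UHQ_U\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $J:\R^M\to\mathcal{L}$ send the basis vector with index $(l,i)$ to $v_l1_{I_i^l}$.
This map is bijective, $J^*J=S_\Pi(\Sigma)$, and $J^*HJ=S_\Pi(A)$.
Since $J(J^*J)^{-1/2}$ is an isometry onto $\mathcal{L}$, the matrix $S_\Pi(\Sigma)^{-1/2}S_\Pi(A)S_\Pi(\Sigma)^{-1/2}$ represents $\mathsf{P}H\mathsf{P}$ in an orthonormal basis of $\mathcal{L}$.
This gives the first identity. For the second, replace $J$ by the matrix with columns $v_l$, $l\in U$.
\end{proof}

The lemma shows that adding observation times does not decrease the information. Its proof also shows that $S_\Pi(A)\geq0$ if $A\geq0$.

\begin{lemma}\label{svd-lemma}
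Let $d=2$, let $x_1,\dots,x_{M_1\wedge M_2}$ be the squared singular values of $G$, and let $\nu_\Pi=\sum_k\delta_{x_k}$.
Then $\I_\Pi(\Sigma)[A]$ is given by (\ref{gamma}) with $(a_0^1,a_0^2,\nu)$ replaced by $(M_1,M_2,\nu_\Pi)$.
\end{lemma}

\begin{proof}
Divide each increment by the square root of the length of its interval, and apply the singular value decomposition of $G$.
The data become independent pairs with variances $\Sigma_{11},\Sigma_{22}$ and correlations $\rho\sqrt{x_k}$, together with $|M_1-M_2|$ independent single variables.
A single variable with variance $\Sigma_{ll}$ has information $2u_l^2$.

Consider a pair with correlation $c=\rho\sqrt x$, and put $\dot c=r\sqrt x$.
After scaling to unit variances, its covariance matrix and the derivative of that matrix are
\[
C=\begin{pmatrix}1&c\\c&1\end{pmatrix},\qquad
\dot C=\begin{pmatrix}2u_1&c(u_1+u_2)+\dot c\\c(u_1+u_2)+\dot c&2u_2\end{pmatrix}.
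\]
In the basis $(1,\pm1)/\sqrt2$, the matrix $C^{-1/2}\dot CC^{-1/2}$ has diagonal entries $u_1+u_2\pm\dot c/(1\pm c)$ and off-diagonal entries $(u_1-u_2)/\sqrt{1-c^2}$.
With $y=x/(1-\rho^2x)$, half of its squared Hilbert--Schmidt norm is
\begin{equation}\label{pair}
2u_1^2+2u_2^2+y\{\rho^2(u_1-u_2)^2-2\rho r(u_1+u_2)+r^2\}+2y^2\rho^2r^2 .
\end{equation}
Summation proves the lemma.
\end{proof}

\subsection{Proofs of the results in Sections~\ref{range-sec} and~\ref{opt-sec}}\label{dim2-proofs}

\noindent{\bf Proof of Theorem~\ref{moment-thm}.}
Assume (S2) and take $s_k=k$. The diagonal entries of $(GG^\top)^p$ lie in $[0,1]$, so the term with $k=q_n+1$ is tight.
Summing over $k$ and dividing by $T_n$, we obtain $M_l/n\to a_0^l$ and $n^{-1}\tr((GG^\top)^p)\to a_p$ in probability.
Thus the mass and the moments of $n^{-1}\nu_{\Pi_n}$ converge to $a$ and $a_p$.
Along a subsequence they all converge almost surely, and compactness of $[0,1]$ gives a measure $\nu$ with this mass and these moments.
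By polynomial approximation, $n^{-1}\nu_{\Pi_n}\to\nu$ weakly in probability. Together with Lemma~\ref{svd-lemma}, this also proves the convergence to (\ref{gamma}).

For the converse, we first construct one block on $[0,1]$.
Let $m_1\leq m_2$, and let $x_1,\dots,x_{m_1}\in(0,1]$ with $x_{m_1}=1$. For small $\epsilon>0$, set
\[
S_i^1=x_i\epsilon^{m_1-i}\quad(1\leq i\leq m_1),\qquad S_j^2=\epsilon^{m_2-j}\quad(1\leq j\leq m_2).
\]
As $\epsilon\to0$, we have $|I_i^1|\sim x_i\epsilon^{m_1-i}$ and $|I_j^2|\sim\epsilon^{m_2-j}$.
If $m_1-i=m_2-j$, then $|I_i^1\cap I_j^2|\sim|I_i^1|$ and $G_{ij}^2\to x_i$.
Otherwise $G_{ij}^2$ is at most the ratio of the shorter length to the longer one, which tends to zero. Hence
\begin{equation}\label{diag}
GG^\top\to\operatorname{diag}(x_1,\dots,x_{m_1}).
\end{equation}

Suppose that $a_0^1\leq a_0^2$. In the other case we exchange the components within the block, which does not change the traces of $(GG^\top)^p$.
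Let $\ell_n=T_n/\lceil T_nh_n^{-1/2}\rceil$, so that $\ell_n\to0$ and $\ell_n/h_n\to\infty$, and put $m_l=\lceil a_0^l\ell_n/h_n\rceil$.
Choose the $x_i$, depending on $n$, so that $m_1^{-1}\sum_i\delta_{x_i}\to\nu/a$ weakly. Then choose $\epsilon$ so that the error in (\ref{diag}) has operator norm at most $1/n$.
The matrix $G$ of this block satisfies $(h_n/\ell_n)\tr((GG^\top)^p)\to\int x^p\nu(dx)$ for every $p\geq1$.

Tile $[0,T_n]$ by copies of the block rescaled to length $\ell_n$. Then (S1) holds, and the overlap matrix is block diagonal.
For $k\leq q_n$, the interval $(s_{k-1},s_k]$ contains $(s_k-s_{k-1})/\ell_n+O(1)$ blocks and meets at most two others.
One block contributes at most $h_n(m_1\vee m_2)=O(\ell_n)$ to any of the normalized traces in (S2).
This proves the convergences in (S2), uniformly in $k$. The same count bounds the term with $k=q_n+1$.
\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{dim2-thm}.}
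The map $x\mapsto y=x/(1-\rho^2x)$ is a bijection from $[0,1]$ onto $[0,Y]$, where $Y=(1-\rho^2)^{-1}$.
The Cauchy--Schwarz inequality and $y^2\leq Yy$ give the inequalities in (i).
For a given $\beta_1\in[0,aY]$, the lower value of $\beta_2$ is attained by a point mass, and the upper value by $\nu_\omega$ with $\omega=\beta_1/Y$.
Mixtures give the intermediate values, and Theorem~\ref{moment-thm} realizes all these measures. This proves (i).

The form (\ref{gamma}) is nondecreasing in $\beta_2$ for fixed $\beta_1$, so (ii) follows.

For (iii), apply the same argument to $\nu_\Pi$. It gives $\omega\in[0,M_1\wedge M_2]$.
Set $w_{\{1,2\}}=\omega$ and $w_{\{l\}}=M_l-\omega$.
By (\ref{pair}) with $x=1$, the form $\I_w(\Sigma)$ is (\ref{gamma}) for $(M_1,M_2,\nu_\omega)$.
Hence $\I_w(\Sigma)\geq\I_\Pi(\Sigma)$ and $|w|=M$.
\qed

\medskip
\noindent{\bf Proof of Corollary~\ref{opt-cor} and Remark~\ref{evenodd}.}
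Use the coordinates $\xi=\frac12\log(\Sigma_{11}\Sigma_{22})$, $\zeta=\frac12\log(\Sigma_{11}/\Sigma_{22})$, and $\rho$.
With $z=\rho^2\beta_1$ and $F=\beta_1+2\rho^2\beta_2$, the form (\ref{gamma}) is
\[
\dot\xi^2+(1+z)\dot\zeta^2-2\rho\beta_1\dot\xi r+Fr^2 .
\]
We have $\Sigma_{11}=e^{\xi+\zeta}$ and $\Sigma_{12}=e^\xi\rho$. The efficient variances of $\rho$, $\Sigma_{11}$, and $\Sigma_{12}$ are therefore $\mathsf{v}_\rho$, $\Sigma_{11}^2\mathsf{v}_{11}$, and $\Sigma_{11}\Sigma_{22}\mathsf{v}_{12}$, where
\begin{equation}\label{variances}
\mathsf{v}_\rho=\frac1{F-z\beta_1},\qquad
\mathsf{v}_{11}=\frac1{1+z}+\frac{F}{F-z\beta_1},\qquad
\mathsf{v}_{12}=\frac{1+2z+\rho^2F}{F-z\beta_1}.
\end{equation}
If $\rho=0$, these equal $1/\beta_1$, $2$, and $1/\beta_1$ with $0<\beta_1\leq1$, and the claims follow.

Let $\rho\neq0$ and $B=(1+\rho^2)/(1-\rho^2)$. By Theorem~\ref{dim2-thm}(ii), we may restrict attention to $\nu_\omega$.
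Then $F=B\beta_1$, and $z$ ranges over $(0,(B-1)/2]$. The right endpoint corresponds to synchronous sampling. We obtain
\[
\mathsf{v}_\rho=\frac{\rho^2}{z(B-z)},\qquad
\mathsf{v}_{11}=\frac1{1+z}+\frac B{B-z},\qquad
\mathsf{v}_{12}=\frac{\rho^2}{B}\Big\{\frac1z+\frac{(B+1)^2}{B-z}\Big\}.
\]
The first function decreases on this range, which gives (i).
The second is strictly convex, with minimum at $z=(B-\sqrt B)/(1+\sqrt B)<(B-1)/2$.
Its value there is $(1+\sqrt B)^2/(1+B)=1+\sqrt{1-\rho^4}$, which gives (ii).
The third is strictly convex on $(0,B)$, with minimum $\rho^2(B+2)^2/B^2$ at $z=B/(B+2)$.
This point is smaller than $(B-1)/2$ exactly when $B>2$, that is, $\rho^2>1/3$.
Otherwise the constrained minimum is the synchronous value $1+\rho^2$.
Since $\omega=(1-\rho^2)z/\rho^2$, we obtain (iii).

For the shifted grids, $GG^\top$ is tridiagonal with entries $1/4,1/2,1/4$ away from the ends.
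Thus $a_p=4^{-p}\binom{2p}{p}$ and $\mathcal{A}(\rho)=q-1$, where $q=(1-\rho^2)^{-1/2}$.
It follows that $z=q-1$ and $\rho^2F=\rho\mathcal{A}'-\mathcal{A}=q^3-2q+1$.
Now (\ref{variances}) gives $\mathsf{v}_{12}=\rho^2q/(q-1)=1+\sqrt{1-\rho^2}$, with the case $\rho=0$ following by continuity.
\qed

\subsection{Upper bound for the gain}\label{upper-sec}

\noindent{\bf Proof of Theorem~\ref{entropy-thm}(i).}
Let $0=t_0<\dots<t_N=T$ be the elements of $\bigcup_l\Pi^l$. Then $N\leq M$.
We build a binary tree of index pairs, with root $(0,N)$ at depth zero.
A node $(i,j)$ with $j-i\geq2$ is split into $(i,k)$ and $(k,j)$, where $k=\lfloor(i+j)/2\rfloor$.
There are $N-1$ split nodes. A node of depth $s$ satisfies $j-i\leq\lceil N2^{-s}\rceil$, so every split node has depth less than $K=\lceil\log_2M\rceil$.

For a split node $\tau=(i,j)$, let $\chi_\tau$ be a function with integral zero and $L^2$-norm one that is constant on $(t_i,t_k]$ and on $(t_k,t_j]$ and vanishes elsewhere. Put
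\[
U_\tau=\{l\;;\;\Pi^l\cap(t_i,t_j)\neq\emptyset\}.
\]
We add one further index $*$, with $\chi_*=T^{-1/2}$ and $U_*=\{1,\dots,d\}$.
These $N$ functions are orthonormal, and hence form a basis of the step functions on the partition $(t_i)_i$.
The vectors $Z_\tau=\int_0^T\chi_\tau\,dX$ are independent with law $N(0,\Sigma)$. Expanding $1_{(0,t]}$ in this basis gives
\begin{equation}\label{haar}
X_t^l=\sum_\tau\Big(\int_0^t\chi_\tau(s)\,ds\Big)Z_\tau^l\qquad(t\in\Pi^l).
\end{equation}
For $\tau=(i,j)$, the coefficient vanishes unless $t_i<t<t_j$, and in that case $l\in U_\tau$.
Therefore (\ref{haar}) expresses $\Delta X$ as a linear function of the incomplete sample $((Z_\tau^l)_{l\in U_\tau})_\tau$, with coefficients that do not involve $\Sigma$.
Let $w$ be the design of this sample.

The open intervals $(t_i,t_j)$ of the nodes at depth $s$ are disjoint, so at most $2^s\wedge M_l$ of them meet $\Pi^l$.
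Write $K_l=\lceil\log_2M_l\rceil=\log_2M_l+x$ with $0\leq x<1$. Since $K_l\leq K$ and $2^x\leq1+x$,
\begin{align*}
\sum_{U\ni l}w_U&\leq1+\sum_{s=0}^{K-1}(2^s\wedge M_l)\leq2^{K_l}+M_l(K-K_l)\\
&=M_l(2^x-x+K-\log_2M_l)\leq M_l\Big(2+\log_2\frac M{M_l}\Big).
\end{align*}
Summing over $l$ gives $|w|\leq M(\mathcal{H}+2)$.
A statistic has no more Fisher information than the sample from which it is computed, so $\I_\Pi(\Sigma)\leq\I_w(\Sigma)$.
\qed

\subsection{Lower bound for the gain}\label{lower-sec}

We double the dimension repeatedly.
At each step, every old component is replaced by two new ones that are dominated by a new common factor and whose difference recovers the old component.
Seeing an old factor then requires twice as many components.
The new factor is seen at every observation time, and an arbitrarily small staggering makes these times distinct.

We use the notation of Lemma~\ref{proj-lemma}. Fix an integer $m\geq2$, and put
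\[
N_{L,j}=1+(m-1)2^{L-j-1}\quad(0\leq j<L),\qquad N_{L,L}=m .
\]

\begin{lemma}\label{doubling}
Let $L\geq0$, $d=2^L$, and $0<\delta<1$.
There are an integer $D$, linearly independent $v_1,\dots,v_d\in\R^D$, orthonormal $f_0,\dots,f_L\in\R^D$, and a scheme with $M_1=\dots=M_d=m$ such that the matrices $H_x=\sum_jx_jf_jf_j^\top$ satisfy
\begin{equation}\label{prop-a}
\|\mathsf{P}H_x\mathsf{P}\|_2^2\geq(1-\delta)\sum_{j=0}^LN_{L,j}x_j^2\qquad(x\in\R^{L+1}),
\end{equation}
and
\begin{equation}\label{prop-b}
|Q_Uf_j|^2\leq\delta\qquad\text{whenever }|U|<2^j .
\end{equation}
\end{lemma}

\begin{proof}
For $L=0$, take $D=1$, $v_1=f_0=1$, and any scheme with $m$ increments.
Suppose that we have a system for $L$ and $\delta/2$. We construct one for $L+1$ and $\delta$.

By Lemma~\ref{proj-lemma}, the left-hand side of (\ref{prop-a}) is a quadratic form in $x$ whose coefficients are continuous in the observation times.
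We can therefore move the $(m-1)d$ interior times so that they are all distinct and (\ref{prop-a}) still holds with $\delta$. This does not affect (\ref{prop-b}).
The number of distinct positive observation times is now $1+(m-1)d=N_{L+1,0}$.

Rename the old vectors $f_0,\dots,f_L$ as $f_1,\dots,f_{L+1}$, and note that $N_{L+1,j+1}=N_{L,j}$.
Enlarge $\R^D$ to the orthogonal sum $\R^D\oplus\R^{d+1}$, and let $f_0,e_1,\dots,e_d$ be an orthonormal basis of the second summand.
For $\eta,\epsilon>0$, define
\[
g_l=f_0+\eta e_l,\qquad v'_{(l,0)}=g_l,\qquad v'_{(l,1)}=g_l+\epsilon v_l\qquad(1\leq l\leq d).
\]
The $2d$ vectors $v'_{(l,i)}$ are linearly independent. Both components $(l,0)$ and $(l,1)$ are observed at the times in $\Pi^l$.
We mark the objects of the new system with primes.

We first choose $\eta$. For every $\epsilon>0$, there is an orthogonal decomposition
\[
\mathcal{L}'=\mathcal{L}\oplus\mathcal{L}_\eta,\qquad
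\mathcal{L}_\eta=\operatorname{span}\{g_l1_{(0,t]}\;;\;t\in\Pi^l,\ 1\leq l\leq d\}.
\]
Write $H_x=x_0f_0f_0^\top+\tilde H$. The first term annihilates $\mathcal{L}$, and the second annihilates $\mathcal{L}_\eta$.
If $\mathsf{P}_\eta$ is the projection onto $\mathcal{L}_\eta$, it follows that
\[
\|\mathsf{P}'H_x\mathsf{P}'\|_2^2=\|\mathsf{P}\tilde H\mathsf{P}\|_2^2+x_0^2\,\|\mathsf{P}_\eta f_0f_0^\top\mathsf{P}_\eta\|_2^2 .
\]
For each distinct positive observation time $t$, choose $l(t)$ with $t\in\Pi^{l(t)}$, and put $\phi_t=g_{l(t)}1_{(0,t]}\in\mathcal{L}_\eta$.
We have $\langle\phi_s,f_0f_0^\top\phi_t\rangle=s\wedge t$. As $\eta\to0$, the Gram matrix $C_\eta$ of the $\phi_t$ tends to the positive definite matrix $C=(s\wedge t)_{s,t}$.
Compressing to the span of the $\phi_t$ gives
\[
\|\mathsf{P}_\eta f_0f_0^\top\mathsf{P}_\eta\|_2^2\geq\tr\big((C_\eta^{-1}C)^2\big)\to N_{L+1,0}.
\]
We fix $\eta$ so small that the left-hand side is at least $(1-\delta)N_{L+1,0}$. Then the new system satisfies (\ref{prop-a}) for every $\epsilon>0$.

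We next choose $\epsilon$. Let $U'$ be a set of new indices, and let $U$ be the set of $l$ for which both $(l,0)$ and $(l,1)$ belong to $U'$.
The range of $Q'_{U'}$ has the following basis: $v_l$ and $g_l$ for $l\in U$, and one of $g_l$ and $g_l+\epsilon v_l$ for each $l$ that occurs exactly once in $U'$.
As $\epsilon\to0$, this basis converges to a linearly independent family.
Hence $Q'_{U'}$ converges to the sum of $Q_U$ and a projection onto a subspace of $\R^{d+1}$. In particular, $Q'_{U'}f_j\to Q_Uf_j$ for $j\geq1$.
If $|U'|<2^j$, then $|U|<2^{j-1}$, and the induction hypothesis gives $|Q_Uf_j|^2\leq\delta/2$.
There are finitely many pairs $(U',j)$, so (\ref{prop-b}) holds for all $j\geq1$ when $\epsilon$ is small. For $j=0$ it is trivial.
\end{proof}

\begin{proposition}\label{key-prop}
Let $L\geq0$, $d=2^L$, $m\geq2$, and $0<\delta<1$.
There are $\Sigma$, $A$, and a scheme with $M_1=\dots=M_d=m$ such that
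\[
2\I_\Pi(\Sigma)[A]\geq(1-\delta)(m-1)d\,\frac{L+3}4,\qquad
2\I_U(\Sigma)[A]\leq(1+\delta d)|U|\quad\text{for all }U.
\]
\end{proposition}

\begin{proof}
Take the system in Lemma~\ref{doubling}. Let $x_0^2=1$ and $x_j^2=2^{j-1}$ for $j\geq1$, so that $\sum_{j\leq k}x_j^2=2^k$.
Set $\Sigma=V^\top V$ and $A=V^\top H_xV$. By Lemma~\ref{proj-lemma} and (\ref{prop-b}),
\[
2\I_U(\Sigma)[A]\leq\|Q_UH_x\|_2^2=\sum_{j=0}^Lx_j^2|Q_Uf_j|^2
\leq\sum_{j;\,2^j\leq|U|}x_j^2+\delta d\leq|U|+\delta d .
\]
This gives the second inequality. For $L\geq1$, we have
\[
\sum_{j=0}^LN_{L,j}x_j^2\geq(m-1)\big\{2^{L-1}+(L-1)2^{L-2}+2^{L-1}\big\}=(m-1)d\,\frac{L+3}4 .
\]
For $L=0$ the sum equals $m$, and the final bound holds as well. The first inequality now follows from (\ref{prop-a}).
\end{proof}

We will combine such systems using the following fact. If $\Sigma$ is block diagonal and $A$ is supported on one block $\Lambda$, then $\I_\Pi(\Sigma)[A]$ equals the information of the components in $\Lambda$ alone. Moreover, $\I_U(\Sigma)[A]=\I_{U\cap\Lambda}(\Sigma)[A]$, where $\I_\emptyset=0$.

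\medskip
\noindent{\bf Proof of Theorem~\ref{scalar-thm}.}
Let $L=\lfloor\log_2d\rfloor$. Apply Proposition~\ref{key-prop} to the first $2^L$ components, and extend $A$ by zero.
Let the remaining components be independent standard Wiener processes observed only at $0$ and $T$. Then $M\leq(m+1)2^L$, and hence
\[
\frac{\I_\Pi(\Sigma)[A]}{M}\geq\frac{1-\delta}2\cdot\frac{m-1}{m+1}\cdot\frac{L+3}4,\qquad
\max_U\frac{\I_U(\Sigma)[A]}{|U|}\leq\frac{1+\delta d}2 .
\]
Large $m$ and small $\delta$ give the first assertion.
Since $\I_w(\Sigma)[A]\leq|w|\max_U\I_U(\Sigma)[A]/|U|$ for every $w$, it implies $\kappa(\Pi,\Sigma)>c$.
Together with Theorem~\ref{entropy-thm}(i), this proves (\ref{logd}).
\qed

\medskip
\noindent{\bf Proof of Theorem~\ref{entropy-thm}(ii).}
Only the lower bound remains. Denote the supremum by $\bar\kappa$, and order the components so that $M_1\geq\dots\geq M_d$.
Let $\Lambda_j=\{2^j,\dots,2^{j+1}-1\}$ and $\mathcal{J}=\{j\geq0;2^{j+1}\leq d\}$. For $j\in\mathcal{J}$, put $m_j=M_{2^{j+1}}$.

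On each $\Lambda_j$ with $j\in\mathcal{J}$, take the system of Proposition~\ref{key-prop} with $L=j$ and $m=m_j$.
Since $M_l\geq m_j$ on $\Lambda_j$, we can add observation times to reach the prescribed counts, and this does not decrease the information.
Make the blocks independent. Let all remaining components be independent standard Wiener processes, observed at arbitrary times with the prescribed counts.

Suppose that $\I_w(\Sigma)\geq\I_\Pi(\Sigma)$. Evaluating at the direction $A$ of the block $\Lambda_j$ and using $m_j-1\geq m_j/2$, we obtain
\[
\frac{1+\delta d}{1-\delta}\sum_Uw_U|U\cap\Lambda_j|\geq\frac{m_j2^j(j+3)}8
\geq\frac1{16}\sum_{l\in\Lambda_{j+1},\,l\leq d}M_l\log_2l .
\]
The last step holds because $\Lambda_{j+1}$ has $2^{j+1}$ elements, and $M_l\leq m_j$ and $\log_2l\leq j+2$ in the sum.
The blocks are disjoint, and the sets $\Lambda_{j+1}$ with $j\in\mathcal{J}$ cover $\{2,\dots,d\}$.
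Summing over $j$ and letting $\delta\to0$ gives
\[
\bar\kappa\geq\frac1{16}\sum_{l=1}^d\frac{M_l}M\log_2l .
\]
Since $\sum_l(2l^2)^{-1}<1$, Gibbs' inequality yields $\mathcal{H}\leq\sum_l(M_l/M)\log_2(2l^2)\leq1+32\bar\kappa$.
As $\bar\kappa\geq1$, we conclude that $\mathcal{H}+2\leq35\bar\kappa$.
\qed

\subsection{Proofs of Propositions~\ref{three-prop} and~\ref{trace-prop}}

\noindent{\bf Proof of Proposition~\ref{three-prop}.}
Let $c_{lk}=\|G^{lk}\|_2^2$. Then $c_{lk}\leq M_l\wedge M_k$ and $2\I_\Pi(\E_d)[A]=\sum_{l,k}c_{lk}A_{lk}^2$.

(i) Let $w$ consist of one observation of the set $\{l;M_l\geq i\}$ for each $1\leq i\leq\max_lM_l$.
Then $|w|=M$ and $2\I_w(\E_d)[A]=\sum_{l,k}(M_l\wedge M_k)A_{lk}^2$.
For symmetric $B$, the function $S\mapsto\tr((S^{-1}B)^2)$ is nonincreasing on positive definite matrices. Since $S_\Pi$ preserves the order,
\[
\I_\Pi(\Sigma)\leq\|\Sigma^{-1}\|^2\I_\Pi(\E_d)\leq\|\Sigma^{-1}\|^2\I_w(\E_d)\leq\|\Sigma^{-1}\|^2\|\Sigma\|^2\I_w(\Sigma).
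\]

(ii) Let $R>0$, $T=2R+3$, and
\[
\Pi^1=\{0,R+1,R+3,T\},\qquad\Pi^2=\{0,R,R+3,T\},\qquad\Pi^3=\{0,R,R+2,T\}.
\]
As $R\to\infty$, we have $c_{12},c_{23}\to2+2/3$ and $c_{13}\to2+1/4$. Thus $c_{12}+c_{23}-c_{13}\to37/12$, and we can fix $R$ such that
\begin{equation}\label{bell}
c_{12}+c_{23}-c_{13}>3=M_2 .
\end{equation}

Suppose that $\kappa(\Pi,\Sigma_\epsilon)=1$ along a sequence $\epsilon\downarrow0$, with minimizers $w^\epsilon$.
The nonnegative quadratic form $\I_{w^\epsilon}(\Sigma_\epsilon)-\I_\Pi(\Sigma_\epsilon)$ vanishes at $A=\Sigma_\epsilon$. Hence $\Sigma_\epsilon$ lies in its kernel, which means that
\[
\tr\big(S_\Pi(\Sigma_\epsilon)^{-1}S_\Pi(A)\big)=\sum_Uw_U^\epsilon\tr\big(((\Sigma_\epsilon)_U)^{-1}A_U\big)\qquad\text{for all symmetric }A.
\]
Let $E_{lk}$ denote the matrix units. We take $A=E_{22}$ and $A=E_{lk}+E_{kl}$ with $l\neq k$, and expand the inverses in $\epsilon$. Since $|w^\epsilon|=M$, this gives
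\[
M_2=\sum_{U\ni2}w_U^\epsilon+O(\epsilon),\qquad
-2\epsilon c_{lk}=-2\epsilon\sum_{U\ni l,k}w_U^\epsilon+O(\epsilon^2).
\]
Every set $U$ satisfies $1_{\{1,2\in U\}}+1_{\{2,3\in U\}}-1_{\{1,3\in U\}}\leq1_{\{2\in U\}}$.
Multiplying by $w_U^\epsilon$, summing, and letting $\epsilon\to0$ contradicts (\ref{bell}).
\qed

\medskip
\noindent{\bf Proof of Proposition~\ref{trace-prop}.}
Apply Lemma~\ref{proj-lemma} with $V=\Sigma^{1/2}$, so that $2\I_{\{1,\dots,d\}}(\Sigma)[A]=\|H\|_2^2$.
Write $\mathsf{P}=(\mathsf{P}_{ij})_{i,j=1}^d$ as a block matrix of finite-rank operators on $L^2[0,T]$, and put $\mathsf{R}=\sum_i\mathsf{P}_{ii}$.
Then $0\leq\mathsf{R}\leq d$ and $\tr\mathsf{R}=M$.
Summing over the orthonormal basis $E_{ii}$, $(E_{ij}+E_{ji})/\sqrt2$ $(i<j)$ of the symmetric matrices, we obtain
\[
\sum_H\|\mathsf{P}H\mathsf{P}\|_2^2=\frac12\tr(\mathsf{R}^2)+\frac12\sum_{i,j}\tr(\mathsf{P}_{ij}^2)
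\leq\frac{dM}2+\frac12\|\mathsf{P}\|_2^2=\frac Md\cdot\frac{d(d+1)}2 .
\]
This is the bound on the mean, and synchronous schemes attain it.

Conversely, equality forces $\mathsf{R}/d$ to be the projection onto a space $\mathcal{V}$ of dimension $M/d$.
Since $0\leq\mathsf{P}_{ii}\leq1$, each $\mathsf{P}_{ii}$ is the identity on $\mathcal{V}$. Thus $\R^d\otimes\mathcal{V}\subset\mathcal{L}$, and the two spaces coincide because their dimensions agree.
By the linear independence of the $v_l$, the space of step functions on $\Pi^l$ equals $\mathcal{V}$ for every $l$. Hence $\Pi^1=\dots=\Pi^d$.
The assertion on the determinant follows from the inequality of arithmetic and geometric means.
\qed

\begin{small}
\begin{thebibliography}{99}

\bibitem{BHMR} M. Bibinger, N. Hautsch, P. Malec, and M. Rei{\ss}. Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. \emph{Ann. Statist.}, 42:1312--1346, 2014.

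\bibitem{CFW} Z. Chen, J. Fan, and K. Wang. When is multivariate kriging worthwhile? Design geometry, parameter sharing and response coupling under heterotopic sampling. arXiv:2607.06832, 2026.

\bibitem{CPA} F. Corsi, S. Peluso, and F. Audrino. Missing in asynchronicity: a Kalman-EM approach for multivariate realized covariance estimation. \emph{J. Appl. Econometrics}, 30:377--397, 2015.

\bibitem{DL} M. M. Deza and M. Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.

\bibitem{DY} H. Djellout and S. Yang. Large and moderate deviations for the Hayashi--Yoshida estimator and the correlation estimator under even--odd sampling. arXiv:2612.07185, 2026.

\bibitem{GS} M. Girardi and W. Sweldens. A new class of unbalanced Haar wavelets that form an unconditional basis for $L_p$ on general measure spaces. \emph{J. Fourier Anal. Appl.}, 3:457--474, 1997.

\bibitem{HY} T. Hayashi and N. Yoshida. On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli}, 11:359--379, 2005.

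\bibitem{HS} R. R. Hocking and W. B. Smith. Optimum incomplete multinormal samples. \emph{Technometrics}, 14:299--307, 1972.

\bibitem{O15} T. Ogihara. Local asymptotic mixed normality property for nonsynchronously observed diffusion processes. \emph{Bernoulli}, 21:2024--2072, 2015.

\bibitem{O22} T. Ogihara. Asymptotically efficient estimation for diffusion processes with nonsynchronous observations. arXiv:2207.00180, 2022.

\bibitem{OU} T. Ogihara and Y. Uehara. Gaussian quasi-likelihood estimation for nonsynchronously observed L\'evy processes. arXiv:2611.25329, 2026.

\bibitem{OY} T. Ogihara and N. Yoshida. Quasi-likelihood analysis for nonsynchronously observed diffusion processes. \emph{Stochastic Process. Appl.}, 124:2954--3008, 2014.

\bibitem{SX} N. Shephard and D. Xiu. Econometric analysis of multivariate realised QML: estimation of the covariation of equity prices under asynchronous trading. \emph{J. Econometrics}, 201:19--42, 2017.

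\bibitem{Wilks} S. S. Wilks. Moments and distributions of estimates of population parameters from fragmentary samples. \emph{Ann. Math. Statist.}, 3:163--195, 1932.

\bibitem{Yang} M. Yang. On the de la Garza phenomenon. \emph{Ann. Statist.}, 38:2499--2524, 2010.

\end{thebibliography}
\end{small}

\end{document}
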